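# A short proof of the equivalence between high dimensional Bayes optimal inference and M-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Advani and Ganguli argued heuristically that, for a log-concave signal distribution and a log-concave likelihood, a smoothed version of maximum a posteriori inference asymptotically computes the posterior mean. We prove this for iid Gaussian measurements, with no smoothness or strong convexity assumption. Existing rigorous approaches compare the error of the M-estimator with the replica formula for the minimum mean squared error (MMSE), which has a long proof of its own. Here the M-estimator certifies its own optimality. Gordon's inequality gives its error. Using it to predict each measurement from the previous ones then bounds the information in the data, and this bound leaves no room for a better estimator. The proof needs no message passing, no replica formula, and no concentration of free energy or posterior overlap.

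## 1 Introduction

When the number of measurements $N$ is comparable to the number of unknowns $P$, the mode of a posterior distribution can be a much worse estimate than its mean. The mean, however, is a $P$ dimensional integral. Can it be found by convex optimization, in the limit $N,P\to\infty$ with $N/P\to\alpha\in(0,\infty)$?

To make this precise, let the signal $s\in\mathbb R^P$ have iid components with a log-concave density $\pi$, and put $\rho=\mathbb E s_1^2$. The matrix $X\in\mathbb R^{N\times P}$, with rows $x_\mu$, is independent of $s$ and has iid $\mathcal N(0,1/P)$ entries. Given $z=Xs$, the outputs $y_\mu$ are drawn independently from $p(\cdot|z_\mu)$, a density with respect to a reference measure $\nu$. After reweighting, we may take $\nu$ to be a probability measure.

We assume that $p(y|z)$ is log-concave in $z$, and exclude the trivial channel whose output is independent of its input. Both $\pi$ and $p$ may vanish, so bounded signals and quantized outputs are allowed. We write $|\cdot|$ for the Euclidean norm, and in both $\mathbb R^P$ and $\mathbb R^N$ we set $\langle u,v\rangle=u\cdot v/P$ and $\|u\|^2=\langle u,u\rangle$.

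The error $\mathbb E\|\hat s-s\|^2$ is minimized by

$$\hat s^{\rm MMSE}=\mathbb E[s\,|\,X,y],\tag{1}$$

whereas an M-estimator with loss $\mathcal L$ and regularizer $\sigma$ is

$$\hat s=\arg\min_b\Big[\sum_\mu\mathcal L(y_\mu,x_\mu\cdot b)+\sum_i\sigma(b_i)\Big].\tag{2}$$

Advani and Ganguli [1] choose $\mathcal L$ and $\sigma$ as follows. Let $\phi_\lambda$ be the $\mathcal N(0,\lambda)$ density, write $f_\lambda=f*\phi_\lambda$, and define

$$\mathcal S_\lambda[f](x)=\sup_\eta\Big[-\log f_\lambda(\eta)-\frac{(x-\eta)^2}{2\lambda}\Big].\tag{3}$$

Let ${\rm mmse}(r)$ be the MMSE of $s_1$ observed in Gaussian noise of variance $1/r$. For $0<q<\rho$, let $J(q)=\mathbb E(\partial_\eta\log p_q(y|\eta))^2$, where $\eta\sim\mathcal N(0,\rho-q)$ and $y\sim p_q(\cdot|\eta)$. Solve

$$q={\rm mmse}(r),\qquad r=\alpha J(q),\tag{4}$$

and take

$$\mathcal L(y,\cdot)=\mathcal S_q[p(y|\cdot)],\qquad\sigma=\mathcal S_{1/r}[\pi].\tag{5}$$

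**Theorem.** *Equations (4) have a unique solution with $r>0$. The functions (5) are convex, the minimizer (2) almost surely exists and is unique, and*

$$\mathbb E\|\hat s-s\|^2\to q,\qquad\mathbb E\|\hat s^{\rm MMSE}-s\|^2\to q,\qquad\mathbb E\|\hat s-\hat s^{\rm MMSE}\|^2\to0.\tag{6}$$

Entries of variance $\gamma/P$, as in [1], reduce to this case on replacing $p(y|z)$ by $p(y|\sqrt\gamma z)$. The smoothing parameters of [1] are then $\lambda_\eta=\gamma q$ and $\lambda_h=1/r$.

### 1.1 Related work and Outline

The derivation in [1] assumes that two approximate message passing (AMP) algorithms solve (1) and (2). The construction (3) goes back to [2], and the view of a scalar posterior mean as a proximal map to [3].

The established rigorous route has two parts. One is the replica formula for the MMSE, proved for linear measurements in [4, 5] and for general channels in [6], the latter by adaptive interpolation and concentration of the free energy and overlap. The other is an asymptotic analysis of the convex program. The closest earlier works combine these parts for penalized least squares [7] and for the perceptron [8]. More recently, [9] extended the comparison between convex penalties and message passing to rotationally invariant designs, and [10] analyzed smooth, strongly log-concave posteriors by leave-one-out methods. We know of no earlier proof covering every log-concave prior and likelihood.

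We replace the replica formula with an area argument. Such arguments come from coding theory [11], and have been used to prove optimality of message passing under Gaussian noise [5, 12, 13]. Adding one measurement at a time is the method of Reeves and Pfister [4, 14], who bound the information in a linear measurement by the current error. Our observation is that a one-sided prediction bound works for a general channel, and suffices once the area is closed with Gaussian side information.

Section 2 collects the scalar facts. Section 3 finds the error of the M-estimator by Gordon's method [15–17], working around an explicit candidate solution as in [18]. Section 4 gives the area argument, and Section 5 is a discussion. The supplementary material (SM) contains a moment bound that turns convergence in probability into convergence in mean square.

## 2 Formulation of the optimal M-estimator through scalar channels

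We use two classical tools. The Prékopa–Leindler inequality [19] states that if $f_0(\frac{x+x'}2)\ge\sqrt{f_1(x)f_2(x')}$ for all $x,x'$, then $\int f_0\ge(\int f_1\int f_2)^{1/2}$. In particular, marginals and convolutions of log-concave functions are log-concave.

Next, let $U$ have finite second moment and be observed as $U_R=\sqrt R\,U+w$, with $w$ standard Gaussian. Its MMSE $\mathcal E(R)$ satisfies [20, 21]

$$\frac{d}{dR}I(U;U_R)=\frac12\mathcal E(R),\qquad\mathcal E'(R)=-\mathbb E\big[{\rm Var}(U|U_R)^2\big].\tag{7}$$

The first identity holds for vectors. The second is for scalars, where $\mathcal E$ is smooth on $R>0$.

### 2.1 From log-concavity to convex penalties

Let $f$ be log-concave and not almost everywhere zero. Let $m(\eta)$ and $V(\eta)$ be the mean and variance of the density proportional to $f(u)\phi_\lambda(u-\eta)$. Differentiation and the log-concavity of $f_\lambda$ give

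$$m=\eta+\lambda(\log f_\lambda)',\qquad0<m'=V/\lambda\le1.\tag{8}$$

By (3), $\lambda\mathcal S_\lambda[f](x)+x^2/2$ is the Legendre transform of $\lambda\log f_\lambda(\eta)+\eta^2/2$, a convex function with derivative $m$. Hence

$$\mathcal S_\lambda[f](m(\eta))=-\log f_\lambda(\eta)-\frac{(m(\eta)-\eta)^2}{2\lambda},\qquad\mathcal S_\lambda[f]'(m(\eta))=\frac{\eta-m(\eta)}\lambda.\tag{9}$$

By (8), this derivative is nondecreasing on the interval $m(\mathbb R)$. The Legendre transform takes its limiting values at the endpoints of this interval and is $+\infty$ beyond them. So $\mathcal S_\lambda[f]$ is convex and lower semicontinuous. For $f=\pi$, the function $\eta-m(\eta)$ is analytic and nonconstant, so $\mathcal S_\lambda[\pi]$ is strictly convex.

### 2.2 From log-concavity to a unique fixed point

Take scalars $z\sim\mathcal N(0,\rho)$ and $y\sim p(\cdot|z)$, with an independent standard Gaussian $\xi$. For $0<q<\rho$, set

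$$\eta=\theta_*z+\kappa\xi,\qquad\theta_*=1-q/\rho,\qquad\kappa=\sqrt{\theta_*q}.\tag{10}$$

Then $\eta\sim\mathcal N(0,\rho-q)$, and $z-\eta\sim\mathcal N(0,q)$ is independent of $\eta$. By (8), the score $g=\partial_\eta\log p_q(y|\eta)$ satisfies $qg=\mathbb E[z-\eta|y,\eta]$, and $V={\rm Var}(z|y,\eta)\le q$. Therefore

$$\mathbb E[g\eta]=0,\qquad D(q):=qJ(q)=\mathbb E[gz]=\mathbb E[1-V/q].\tag{11}$$

We need three properties of $D$.

* *$D$ is $C^1$ and nondecreasing.* Given $y$, the variable $\eta$ is a Gaussian observation of $z$ with $R=1/q-1/\rho$. So (7) gives $dD/dR=-\mathbb E[V(1-V/q)]\le0$.
* *$D>0$.* Otherwise $p_q(y|\cdot)$ is constant for almost every $y$, and the channel is trivial.
* *$D(0+)=0$.* Almost surely $p(y|\cdot)$ is positive and continuous at $z$, and it grows at most exponentially. By dominated convergence, $\sqrt q\,g=\int u\,p(y|\eta+\sqrt q\,u)\phi_1(u)du/p_q(y|\eta)\to0$ almost surely. Its fourth moment is at most $3$, so its second moment tends to zero.

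We will need (4) at every measurement density $a>0$, and with side information of strength $t\ge0$:

$$q={\rm mmse}(t+r),\qquad r=aJ(q).\tag{12}$$

The solutions with $r>0$ are the zeros of

$$\Delta(r)=r\,{\rm mmse}(t+r)-aD({\rm mmse}(t+r)).$$

The posterior variance $V_s$ of $s_1$ is at most $1/(t+r)$ by (8), and its mean is strictly smaller, by comparison with linear estimation. So the first term of $\Delta$ has derivative $\mathbb E[V_s(1-rV_s)]>0$, and $\Delta'>0$. Since $D$ is positive and nondecreasing, $\Delta<0$ near $r=0$. Since $D(0+)=0$, $\Delta>0$ for large $r$.

Thus (12) has a unique solution $q(a,t),r(a,t)$, which is $C^1$ by the implicit function theorem. It satisfies $q<\min(\rho,1/(t+r))$. Also $r\to0$ as $a\to0$, because $r\,{\rm mmse}(t+r)\le a$.

## 3 Determining M-estimator performance via Gordon's inequality

Let $N/P\to a$, and suppose we also observe $Y_t=ts+\sqrt t\,w'$, with $w'$ an independent standard Gaussian vector. Take $q,r$ from (12), $\mathcal L(y,\cdot)=\mathcal S_q[p(y|\cdot)]$ and $\sigma=\mathcal S_{1/(t+r)}[\pi]$. Let $\hat s$ minimize $F(b,Xb)$, where

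$$F(b,c)=\frac1P\sum_\mu\big[\mathcal L(y_\mu,c_\mu)+\log p_\rho(y_\mu|0)\big]+\frac1P\sum_i\sigma(b_i)+\frac t2\|b\|^2-\langle Y_t,b\rangle.$$

The terms $\log p_\rho(y_\mu|0)$ only normalize the value, so at $(a,t)=(\alpha,0)$ this is the estimator of the theorem. We show that $\hat s$ exists with probability tending to one (whp), and that

$$\langle\hat s,s\rangle\to\rho-q,\qquad\|\hat s\|^2\to\rho-q\qquad\text{in probability.}\tag{13}$$

In particular, $\|\hat s-s\|^2\to q$ in probability.

### 3.1 From the measurement matrix to a cone

Gordon's inequality, in the form of [17], reads as follows. Let $G,\xi,w$ have independent standard Gaussian entries and let $\psi$ be continuous. With $v,u$ ranging over compact sets, put

$$\Phi=\min_v\max_u\,[u\cdot Gv+\psi(v,u)],\qquad\varphi=\min_v\max_u\,\big[|v|\,\xi\cdot u-|u|\,w\cdot v+\psi(v,u)\big].$$

Then $\mathbb P(\Phi<x)\le2\mathbb P(\varphi\le x)$ for all $x$. If the sets are convex and $\psi$ is convex-concave, also $\mathbb P(\Phi>x)\le2\mathbb P(\varphi\ge x)$. We may minimize over pairs $(v,c)$ with $c$ entering only $\psi$, by applying this to the vectors $(v,\varepsilon c)$ and letting $\varepsilon\to0$.

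Decompose $b=\theta s+b_\perp$ with $b_\perp\perp s$. Given $(s,Y_t,z,y)$, the map $b\mapsto Xb$ has the law of $b\mapsto\theta z+Gb_\perp/\sqrt P$. We compare the graph $\Gamma=\{(b,Xb)\}$ with the cone

$$K=\Big\{(b,c):\ \big\|c-\theta z-\|b_\perp\|\xi\big\|\le\langle w,b_\perp\rangle\Big\}.$$

For a closed set $S$ determined by $(s,Y_t,z,y)$,

$$\begin{aligned}\mathbb P(\Gamma\cap S\ne\emptyset)&\le2\,\mathbb P(K\cap S\ne\emptyset),\\ \mathbb P(\Gamma\cap S=\emptyset)&\le2\,\mathbb P(K\cap S=\emptyset)\quad\text{if $S$ is convex.}\end{aligned}\tag{14}$$

Indeed, for compact $S$ take $v=b_\perp$, $|u|\le1$ and $\psi=-\sqrt P\,u\cdot(c-\theta z)$. Then $\Phi$ and $\varphi$ are nonnegative, and vanish exactly when $S$ meets $\Gamma$ and $K$ respectively. Let $x\downarrow0$. For closed $S$, intersect with growing balls.

### 3.2 From the scalar channels to a point of the cone

The scalar posterior means supply a candidate minimizer of $F$ on $K$. Define $\eta$ and $g$ componentwise as in Section 2.2, and set

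$$h=\frac{Y_t+rs+\sqrt r\,w}{t+r},\qquad b_i^*=\mathbb E[s_i|h_i],\qquad c^*=\eta+qg.$$

By (9), the gradient of $F$ at $(b^*,c^*)$, with respect to $\langle\cdot,\cdot\rangle$, is $(u^*,-g)$, where $u^*=r(s-b^*)+\sqrt r\,w$.

The error $s_i-b_i^*$ has variance $q$. Since $h_i$ is a sufficient statistic, the error is uncorrelated with both $b_i^*$ and $rs_i+\sqrt r\,w_i$. With (10)–(12), the law of large numbers gives

$$\begin{gathered}\langle b^*,s\rangle,\ \|b^*\|^2\to\rho-q,\qquad\|b^*_\perp\|\to\kappa,\qquad\langle w,b_\perp^*\rangle\to q\sqrt r,\\ \|g\|^2\to r,\qquad\langle g,\xi\rangle\to-r\kappa,\qquad\langle g,z\rangle,\ \langle g,c^*\rangle,\ \langle u^*,s\rangle,\ \langle u^*,b^*\rangle\to rq.\end{gathered}\tag{15}$$

Here we treated the $z_\mu$ as iid $\mathcal N(0,\rho)$. Given $s$, their true law has a density relative to this one with second moment

$$\big[1-(\|s\|^2/\rho-1)^2\big]^{-N/2}.\tag{16}$$

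This is bounded in probability, so limits in probability transfer by Cauchy–Schwarz.

Likewise $F(b^*,c^*)$ converges to a constant $F_*$. By (9), it suffices that $\log\pi_{1/(t+r)}(h_i)$ and $\log\Lambda$ have all moments, where $\Lambda=p_q(y|\eta)/p_\rho(y|0)$. The first is $O(1+h_i^2)$. For the second, $\mathbb E[1/\Lambda]\le1$ and $\Lambda\le\sup_z\phi_q(\eta-z)/\phi_\rho(z)\le Ce^{C\eta^2}$.

By (15), the candidate lies asymptotically on the boundary of $K$. To move it inside, fix $0<\varepsilon<1$ and put $c_\mu^\varepsilon=m_\mu(\eta_\mu-\varepsilon qg_\mu)$, where $m_\mu$ is the map (8) for $f=p(y_\mu|\cdot)$ and $\lambda=q$. By the mean value theorem,

$$c^\varepsilon_\mu-\eta_\mu=(1-\varepsilon k_\mu)qg_\mu\quad\text{with }0<k_\mu\le1.$$

So $\|c^\varepsilon-\eta\|$ converges to a limit strictly below $q\sqrt r$, and $(b^*,c^\varepsilon)\in K$ whp. By (9), the slope of the loss at $c_\mu^\varepsilon$ has magnitude at most $2|g_\mu|$, so the move raises $F$ by at most $2\varepsilon q\|g\|^2$. As $qr<1$, the cone whp meets the closed convex set

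$$S_\varepsilon=\{(b,c):\ F(b,c)\le F_*+2\varepsilon,\ \|b\|^2\le\rho\}.$$

By (14), so does $\Gamma$.

### 3.3 From a tangent plane to the error

Let $(b,c)\in K$ with $\|b\|^2\le\rho$. By (15) and Cauchy–Schwarz, with errors uniform in $(b,c)$,

$$\begin{aligned}\langle g,c\rangle&\le rq\theta+\sqrt r\langle w,b_\perp\rangle-r\|b^*_\perp\|\|b_\perp\|+o(1),\\ \langle u^*,b\rangle&=rq\theta+\sqrt r\langle w,b_\perp\rangle-r\langle b^*_\perp,b_\perp\rangle+o(1).\end{aligned}$$

Bound $F$ below by its tangent plane at $(b^*,c^*)$, keeping the remainder $B(b)=P^{-1}\sum_i[\sigma(b_i)-\sigma(b_i^*)-\sigma'(b_i^*)(b_i-b_i^*)]$. Subtracting the two lines above gives

$$F(b,c)\ge F_*+B(b)+r\big(\|b_\perp^*\|\|b_\perp\|-\langle b_\perp^*,b_\perp\rangle\big)-o(1).\tag{17}$$

Both added terms are nonnegative, so on $K\cap S_\varepsilon$ each is at most $2\varepsilon+o(1)$.

The first term controls the overlaps of $b$. Fix $\beta>0$. By strict convexity, $\omega(x)=\min_\pm[\sigma(x\pm\beta)-\sigma(x)\mp\beta\sigma'(x)]$ is positive, so there is $\tau>0$ with $\mathbb P(\omega(b_1^*)<\tau)<\beta$. If $2\varepsilon<\tau\beta$, then whp the fraction of indices with $|b_i-b_i^*|>\beta$ is at most $\beta+B(b)/\tau\le2\beta$. For $v=s$ and $v=b^*$, Hölder's inequality gives

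$$|\langle b-b^*,v\rangle|\le\beta\|v\|+\|b-b^*\|\Big(\frac{2\beta}P\sum_iv_i^4\Big)^{1/4}=O(\beta^{1/4}).$$

Thus $\theta$ is close to $\theta_*$, and $\langle b_\perp^*,b_\perp\rangle$ is close to $\kappa^2$. Since $\kappa>0$, the second term in (17) then forces $\|b_\perp\|$ to be close to $\kappa$.

Now $\theta_*\rho=\theta_*^2\rho+\kappa^2=\rho-q$. So for $0<\delta<q$ and small enough $\varepsilon$, whp every point of $K\cap S_\varepsilon$ has both $\langle b,s\rangle$ and $\|b\|^2$ strictly within $\delta$ of $\rho-q$. Applying (14) to the closed subset of $S_\varepsilon$ where this fails gives the same statement for $\Gamma\cap S_\varepsilon$.

The convex set $\{b:F(b,Xb)\le F_*+2\varepsilon\}$ therefore whp meets the ball $\|b\|^2\le\rho$ but not its boundary. It then lies inside the ball, is compact, and contains the minimizer. This proves (13).

## 4 An area equivalence between M-estimation and Bayesian inference

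Could some other estimator do better? Return to $N/P\to\alpha$ and let

$$v_P(t)=\mathbb E\big\|s-\mathbb E[s|X,y,Y_t]\big\|^2.$$

This is nonincreasing in $t$ and at most $\rho$. Replace $\hat s$ by zero whenever it fails to exist or $\|\hat s\|^2>\rho$. The resulting error is uniformly integrable, so (13) gives

$$\limsup v_P(t)\le q(\alpha,t).\tag{18}$$

We prove the matching lower bound by showing that the area under $v_P$ is at least the area under $q(\alpha,\cdot)$.

### 4.1 From prediction to optimality

Suppose first that $p\le M$ for some constant $M$. This covers every channel with finitely many outputs, such as the logistic example of [1].

*The scalar area.* In the model of Section 2.2, let

$$\Psi(q)=I(z;y|\eta)=\mathbb E\log\frac{p(y|z)}{p_q(y|\eta)}.$$

Bounded convergence gives $\Psi(0+)=0$. Since $\Psi=I(z;y)-I(z;\eta)+I(z;\eta|y)$, equations (7) and (11) give $\Psi'=J/2$. Let $I_s(R)=I(s_1;\sqrt R\,s_1+w_1)$, and evaluate the replica symmetric potential

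$$I_s(t+r)+a\Psi(q)-rq/2$$

at the solution of (12). Those equations make it stationary in $(q,r)$. Its total derivatives in $a$ and $t$ are therefore $\Psi(q)$ and $q/2$, and it tends to $I_s(t)$ as $a\to0$. Integrating around the rectangle $[0,\alpha]\times[0,T]$, for $T>1/\rho$, we find

$$\begin{aligned}\int_0^\alpha\Psi(q(a,0))\,da+\frac12\int_0^Tq(\alpha,t)\,dt&=I_s(T)+\int_0^\alpha\Psi(q(a,T))\,da\\&\le I_s(T)+\alpha\Psi(1/T).\end{aligned}\tag{19}$$

*The information in the data.* By the chain rule, $I(s;y|X)=\sum_\mu I_\mu$, where $I_\mu=I(s;y_\mu|X,y_{<\mu})$. Nonnegativity of relative entropy gives

$$I_\mu\le\mathbb E\log\frac{p(y_\mu|z_\mu)}{Q(y_\mu)}$$

for any density $Q$ computed from $(X,y_{<\mu})$. Taking $Q=1$ shows $I_\mu\le\log M$.

For $\mu=\lceil aP\rceil$, let $\hat s$ be the M-estimator with parameters $(a,0)$ built from the first $\mu-1$ measurements. Put $\hat\eta=x_\mu\cdot\hat s$ and $Q=(1-\varepsilon)p_q(\cdot|\hat\eta)+\varepsilon$, with $q=q(a,0)$.

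The row $x_\mu$ is independent of $(s,\hat s)$, so $(z_\mu,\hat\eta)$ is conditionally a centered Gaussian pair. By (13), its covariance converges in probability to the nonsingular covariance of $(z,\eta)$ in (10). Its law therefore converges in total variation. The relative entropy of $p(\cdot|z_\mu)$ with respect to $Q$ is a function of this pair with values in $[0,\log(M/\varepsilon)]$. Hence $\limsup I_\mu\le\Psi(q)-\log(1-\varepsilon)$. Letting $\varepsilon\to0$ and applying Fatou's lemma in $a$,

$$\limsup\frac1PI(s;y|X)\le\int_0^\alpha\Psi(q(a,0))\,da.\tag{20}$$

*Comparing the areas.* The data together with $Y_T$ carry at least as much information as $Y_T$ alone. By the chain rule and (7),

$$I_s(T)\le\frac1PI(s;X,y,Y_T)=\frac1PI(s;y|X)+\frac12\int_0^Tv_P(t)\,dt.\tag{21}$$

Combining (19), (20) and (21) yields

$$\limsup\int_0^T\big[q(\alpha,t)-v_P(t)\big]\,dt\le2\alpha\Psi(1/T).$$

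By (18) and Fatou's lemma, the same bound holds for the integral over any $[t_0,t_1]\subset[0,T]$. Let $T\to\infty$. Since $v_P$ is nonincreasing,

$$\liminf v_P(t_0)\ge\frac1{t_1-t_0}\int_{t_0}^{t_1}q(\alpha,t)\,dt.$$

Letting $t_1\downarrow t_0$ proves that $v_P(t)\to q(\alpha,t)$ for every $t\ge0$.

### 4.2 From bounded to general likelihoods

We will couple a general channel to a bounded one so that they differ on few measurements. Log-concavity ensures that these measurements matter little.

*A few linear measurements help little.* Let $U$ have density $e^{-E}$, with $E(x)-t|x|^2/2$ convex and $t>0$. If $Z$ is its orthogonal projection onto a $k$ dimensional subspace, then

$$\mathbb E\big|\mathbb E[U|Z]-\mathbb EU\big|^2\le3k/t.\tag{22}$$

We prove this by a midpoint argument in the style of [22]. Let $f$ be the density of $Z$, and let $d=\mathbb E[U|Z=\zeta]-\mathbb E[U|Z=\zeta']$. Strong convexity and $|x-x'|^2\ge2d\cdot(x-x')-|d|^2$ give

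$$E\Big(\frac{x+x'}2\Big)\le\frac12\Big[E(x)-\frac t2d\cdot x\Big]+\frac12\Big[E(x')+\frac t2d\cdot x'\Big]+\frac t8|d|^2.$$

Apply Prékopa–Leindler on the fibers over $\zeta$ and $\zeta'$, and then Jensen's inequality on each fiber. The result is

$$f\Big(\frac{\zeta+\zeta'}2\Big)\ge\sqrt{f(\zeta)f(\zeta')}\;e^{t|d|^2/8}.$$

Take logarithms and average over independent copies $Z,Z'$, noting that the log-concave density $f$ has finite entropy:

$$\frac t8\mathbb E|d|^2\le\mathbb E\log\frac{f((Z+Z')/2)}{f(Z')}\le\log\mathbb E\int f\Big(\frac{Z+\zeta'}2\Big)d\zeta'=k\log2.$$

The left side of (22) equals $\frac12\mathbb E|d|^2$, and $4\log2<3$, so (22) follows.

*A bounded approximation.* An unbounded log-concave function tends to infinity at one end of the line. Since $\int p(y|z)\nu(dy)=1$, Fatou's lemma shows that $p(y|\cdot)$ is bounded for almost every $y$. Let $A=\{y:\sup_zp(y|z)\le M\}$ and $\chi(z)=\mathbb P(y\notin A|z)$. For $z\sim\mathcal N(0,\rho)$, the probability $\varepsilon_M=\mathbb E\chi(z)$ tends to zero as $M\to\infty$.

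Each $p(y|\cdot)$ is unimodal, so $\chi=1-\int_Ap(y|\cdot)\nu(dy)$ has total variation at most $2M$. The number $n(\ell)$ of intervals making up $\{\chi>\ell\}$ therefore satisfies $\int_0^1n(\ell)d\ell\le M+1$.

Define a new output $\tilde y$ as follows. If $y\in A$, report $y$. Otherwise draw $\ell$ uniformly from $(0,\chi(z))$, and report $\ell$ together with the interval of $\{\chi>\ell\}$ containing $z$. Relative to $d\ell$ times counting measure, which has finite mass, the likelihood of such a report is the indicator of that interval. So the new channel is log-concave and bounded relative to a probability measure.

In (11), the integrand $1-V/q$ lies in $[0,1]$ and is unchanged on $\{y\in A\}$. Hence $|\tilde D-D|\le\varepsilon_M$, and the new channel is nontrivial for large $M$. Since $\Delta$ is strictly increasing, $\tilde q(\alpha,t)\to q(\alpha,t)$ as $M\to\infty$.

*Conclusion.* For $t>0$, the posterior given $(X,\tilde y,Y_t)$ satisfies the hypothesis of (22). These data identify the indices with $y_\mu\notin A$, whose expected number is $(\alpha\varepsilon_M+o(1))P$. Once $z_\mu$ is revealed at those indices, $y$ carries no further information about $s$. So (22) and Section 4.1 give

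$$\liminf v_P(0)\ge\liminf v_P(t)\ge\tilde q(\alpha,t)-3\alpha\varepsilon_M/t.$$

Let $M\to\infty$ and then $t\to0$. With (18), this proves the second limit in (6). The first follows from (13) and the SM, which also proves almost sure existence and uniqueness. The third follows from the orthogonality relation

$$\mathbb E\|\hat s-\hat s^{\rm MMSE}\|^2=\mathbb E\|\hat s-s\|^2-\mathbb E\|\hat s^{\rm MMSE}-s\|^2.$$

This completes the proof of the theorem. ∎

## 5 Discussion

The equivalence rests on two inequalities. The tangent plane bound (17) locates the M-estimator. The prediction bound (20) converts its accuracy on smaller data sets into a limit on what any estimator can learn from the full data set. The formula for the MMSE comes out as a consequence.

The replica formula of [6] also covers models with phase transitions, which this argument does not. Log-concavity makes the solution of (12) unique and smooth over the whole rectangle in (19), and that is why the two areas agree. Section 4.1 uses the estimator only through (13), so it could be applied to other estimators when the fixed point is equally regular. Extending the argument to non-Gaussian measurements would require a substitute for (14).

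## Supplementary material: from probability to mean square

Take $(a,t)=(\alpha,0)$. We show that fixed deviations in (13) have probability $O(P^{-k})$ for every $k$, and that $\mathbb E\|\hat s\|^4$ grows at most polynomially in $P$. Cauchy–Schwarz then gives $\mathbb E\|\hat s-s\|^2\to q$.

*Deviations are rare.* For fixed $\delta$, Section 3 uses finitely many empirical averages. In the iid model their summands have all moments, so a fixed deviation has probability smaller than any power of $1/P$. By Bernstein's inequality, after truncation at $|s_i|\le P^{1/8}$, we have $|\|s\|^2-\rho|\le C_k\sqrt{(\log P)/P}$ outside an event of probability $O(P^{-k})$. When this bound holds, (16) is at most a power of $P$, so the estimates transfer to the true model. The comparison (14) costs only a factor of two.

*The minimizer has polynomial moments.* Rewrite (3) as

$$\mathcal S_\lambda[f](x)=-\log\inf_\vartheta\int f(x+u)e^{\vartheta u}\phi_\lambda(u)\,du.\tag{23}$$

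Let $U$ have density $f(u)\phi_\lambda(u-\eta)/f_\lambda(\eta)$. Restricting the integral to a half-line on which $\vartheta u\ge(\eta-x)u/\lambda$ bounds it below by $f_\lambda(\eta)\min\{\mathbb P(U<x),\mathbb P(U>x)\}$. Therefore

$$\mathcal S_\lambda[f](U)\le-\log f_\lambda(\eta)+\log2+\Xi,\tag{24}$$

where $\Xi$ is a standard exponential variable. Applied to $s_i$ given $h_i$, this shows that $\sigma(s_i)_+$ has all moments. Also $\sigma(x)\ge-\log\pi_{1/r}(x)\ge c_0|x|-C$ for some $c_0>0$.

For the loss, put $q'=\min(q,\|s\|^2)$. Given $s$, split $z_\mu$ into independent Gaussians $\eta'_\mu$ and $z_\mu-\eta'_\mu$, the latter of variance $q'$. Since $\phi_q\ge\sqrt{q'/q}\,\phi_{q'}$, equations (23) and (24) give

$$\mathcal L(y_\mu,z_\mu)\le-\log p_{q'}(y_\mu|\eta'_\mu)+\tfrac12\log(q/q')+\log2+\Xi_\mu.$$

Let $\bar p$ be the output density for a standard Cauchy input. Since $\phi_q(c-u)\le C(1+c^2)/(1+u^2)$,

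$$\mathcal L(y,c)\ge-\log p_q(y|c)\ge-\log\bar p(y)-C-2\sqrt{|c|}.$$

The ratio $\bar p(y_\mu)/p_{q'}(y_\mu|\eta'_\mu)$ has mean at most one, so the positive part of its logarithm has all moments bounded. Moreover $\log(q/q')\le\log_+(qP/s_1^2)$, and $\pi$ is bounded. Summing these estimates, the objective $H$ in (2) is finite at $s$ and satisfies, for all $b$,

$$H(b)-H(s)\ge c_0|b|-2N\sqrt{|X|_F\,|b|}-W.$$

Here $|X|_F$ is the Frobenius norm, and every moment of $W\ge0$ grows at most polynomially in $P$.

Thus $H$ is almost surely coercive. It is also lower semicontinuous and strictly convex, so it has a unique minimizer. Finally, $H(\hat s)\le H(s)$ gives $|\hat s|\le C(W+N^2|X|_F)$, which is the required moment bound.
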